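# Networked Public Goods Games Are Hard to Design Approximately, Even When Every Link Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked public goods game, an agent's willingness to invest depends on how many of her neighbors invest. Kempe, Yu and Vorobeychik showed that, for general utilities, it is NP-hard to modify a network so that everybody invests. Their instances forbid most links, and their goal is exact. We ask how much a principal gains if he may build any network at no cost and may leave some of the $n$ agents unwilling.

For every fixed $\varepsilon>0$, we prove that it is NP-hard to distinguish games in which some network makes everybody willing from games in which every network leaves more than $n^{1-\varepsilon}$ agents at distance more than $n^{1-\varepsilon}$ from every degree they accept. This holds when each agent accepts at most two degrees. The exponent is optimal, because we give a polynomial-time algorithm with additive error $O(n\log\log n/\log n)$. Under the Exponential Time Hypothesis, this error is optimal up to a polylogarithmic factor.

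The same bounds hold for degree sequence optimization over the complete graph with penalties in $[0,1]$, whose exact version was recently shown to be NP-hard by Onn. We also derive hardness for mixed and correlated equilibria. For sigmoid utilities, free links make all four design goals of Kempe et al. tractable.

## 1 Introduction

Suppose that an organizer is forming a new community and can decide who will interact with whom. Each member will then choose whether to make a costly effort that benefits her and her contacts. Members differ in how many contributing contacts make the effort worthwhile. The organizer wants broad participation, and he is prepared to pay or compel a few members if the network takes care of the others.

Such situations are modeled by *networked public goods games* [3]. Kempe, Yu and Vorobeychik [12] introduced the problem of adding and removing edges, within a budget, so as to induce a desired equilibrium. They described each agent $i$ by the set $D_i$ of numbers of investing neighbors at which she invests. When all $D_i$ are intervals, which corresponds to sigmoid utilities, they showed how to induce full investment at minimum cost. For general sets, they showed that the problem is NP-hard.

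That hardness result leaves room for useful algorithms in two directions. First, its instances are encoded in the pattern of permitted edges, so a principal who may link any two agents might face an easy problem. Second, it concerns exact solutions, whereas a principal might be happy to satisfy all but $\sqrt n$ agents, or to give every agent roughly the right degree.

We determine how much can be gained when both relaxations are granted at once. Call agent $i$ a *dissenter* if her degree is not in $D_i$, so that she would deviate from the profile in which everybody invests. Table 1 summarizes the complexity of minimizing the number of dissenters over all networks.

| Additive error | Complexity | Theorem |
|---|---|---|
| $\varepsilon n$ | time $(1/\varepsilon)^{O(1/\varepsilon)}\,\mathrm{poly}(n)$ | 4.2 |
| $O(n\log\log n/\log n)$ | polynomial time | 4.2 |
| $n/(\log n)^{C}$, for some constant $C$ | not polynomial time, assuming ETH | 3.1 |
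| $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$ | NP-hard | 3.1 |

*Table 1: Minimizing the number of dissenters when all links are free. The lower bounds hold even if $|D_i|\le 2$ for all $i$ and a network without dissenters is promised to exist.*

The lower bound also applies to the total distance of the degrees from the sets $D_i$, even if links may be directed and have fractional strengths. It further yields an all-or-nothing statement (Theorem 3.5). It is NP-hard to tell whether some network makes everybody invest, or whether nobody invests in any pure, mixed or correlated equilibrium on any network. For general utilities, this addresses the question about other equilibrium concepts raised in [12].

The hard instances need widely separated acceptable degrees. If the gaps in the sets $D_i$ have bounded length and links are free, all four design goals of [12] can be solved exactly in polynomial time (Theorem 4.3).

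The main difficulty in the lower bound is to amplify a single violation into many. Disjoint copies of a hard instance do not work, because the principal can link different copies. One can instead replace each agent by many clones and scale the degrees. But the clones can then split between their acceptable degrees in any proportion, so the cloned instance is a continuous relaxation of the original one. We prove that this relaxation is itself hard. The Erdős–Gallai inequalities contain a product of two cardinalities, and we use that product to force the clones to split in nearly integral proportions.

**Related Work:** The complexity of equilibria on a *given* network is studied in [9, 13, 19, 22]. Yu, Kempe and Vorobeychik [21] keep the network fixed and modify the agents' altruism. In our instances, no network constrains the principal.

Inducing full investment with free links is the General Factor problem of Lovász [16] and Cornuéjols [4] on the complete graph. Lovász also considered the total distance of the degrees from their prescribed sets. Minimizing this distance and minimizing the number of dissenters are both cases of *degree sequence optimization*, which asks for a graph minimizing $\sum_i f_i(d_i)$.

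Over the complete graph, Deza, Levin, Meesum and Onn [5] solved this problem for identical functions. Deza and Onn [6] solved it for convex functions and singled out arbitrary functions as an open case. Koutecký and Onn [15] conjectured that this case is polynomial, along with its bipartite analogue, *line sum optimization*. The closest work to ours is that of Onn [18], who recently proved that both problems are NP-hard to solve exactly. We prove that both remain NP-hard with additive error $n^{1-\varepsilon}$, for functions with values in $[0,1]$. We know of no earlier gap of this kind for either problem.

Several of our ideas have precedents. Alon, Shapira and Sudakov [1] paired an additive approximation scheme with a nearly matching polynomial gap for edge-deletion problems, using graph blow-ups among other tools. Forcing integrality through a nonconvex quadratic term is classical in the study of quadratic programming [20]. Our approximation scheme adapts linear grouping from bin packing [8].

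## 2 Model

### 2.1 Binary Networked Public Goods Games

We use the model of [12]. The agents $V=\{1,\dots,n\}$ are the nodes of a simple undirected graph $G$. Agent $i$ chooses $x_i\in\{0,1\}$, where $1$ means investing. If $n_i$ of her neighbors invest, her utility is
$$U_i(\boldsymbol x)=g_i(x_i+n_i)-c_ix_i,$$
where $g_i$ is non-decreasing. Ties are broken toward investing. She therefore invests exactly when $n_i$ lies in her *investment degree set*
$$D_i=\{z : g_i(z+1)-g_i(z)\ge c_i\}.$$
Every subset of $\{0,\dots,n-1\}$ arises in this way. Sigmoid utilities, which include the convex and concave ones, give intervals [12].

A set $I$ of investors is a pure strategy Nash equilibrium (PSNE) if the agents with $n_i\in D_i$ are exactly those in $I$.

### 2.2 Free Network Modifications

In the problem Network Design for Degree Sets (NDDS), the principal seeks a network that has a PSNE $I$ of one of four kinds: $I=V$, $I=S$, $I\supseteq S$, or $|I|\ge r$. Throughout this paper, every edge addition and removal has cost $0$. The initial network is then irrelevant, and the input is just $D_1,\dots,D_n$.

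A *dissenter* of $G$ is an agent with $d_G(i)\notin D_i$. To cover directed and weighted networks too, we define the *deviation* of a matrix $X\in[0,1]^{n\times n}$ by
$$\mathrm{dev}(X)=\sum_{i=1}^n\Big(\mathrm{dist}(\mathrm{row}_i(X),D_i)+\mathrm{dist}(\mathrm{col}_i(X),D_i)\Big),$$
where $\mathrm{row}_i$ and $\mathrm{col}_i$ denote row and column sums. The adjacency matrix of $G$ has deviation $2\sum_i\mathrm{dist}(d_G(i),D_i)$.

### 2.3 Degree Sequences

The *co-degree* of an agent with degree $d_i$ is $n-1-d_i$. For sets $A,B$ of agents, define the *slack*
$$\mathrm{sl}(A,B)=\sum_{i\in A}(n-1-d_i)+\sum_{j\in B}d_j-|A|\,|B|.$$
A sequence $d\in\{0,\dots,n-1\}^n$ is *admissible* if $\mathrm{sl}(A,B)\ge0$ for all disjoint $A,B$. We use the following form of the Erdős–Gallai theorem.

**Theorem 2.1** ([7, 14]). *A sequence $d\in\{0,\dots,n-1\}^n$ is the degree sequence of a simple graph if and only if it is admissible and has even sum.*

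Such sequences can be recognized and realized in polynomial time [10]. If $(A,B)$ is an inclusion-minimal pair with negative slack, then deleting any one element increases the slack. Hence
$$n-1-d_i<|B|\quad(i\in A),\qquad d_j<|A|\quad(j\in B).\tag{1}$$

## 3 Hardness Results

The Exponential Time Hypothesis (ETH) [11] implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 3.1.** *Fix $\varepsilon>0$. Given degree sets with $1\le|D_i|\le2$, it is NP-hard to distinguish the following cases.*

- *Yes: Some graph has no dissenters.*
- *No: Every $X\in[0,1]^{n\times n}$ has $\mathrm{dev}(X)>n^{2-\varepsilon}$. Moreover, in every graph, more than $n^{1-\varepsilon}$ agents have $\mathrm{dist}(d_G(i),D_i)>n^{1-\varepsilon}$.*

*Assuming ETH, there is a constant $C$ such that no polynomial-time algorithm distinguishes the Yes case from the case in which every graph has more than $n/(\log n)^C$ dissenters.*

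The penalties $f_i(z)=\mathrm{dist}(z,D_i)/n$ give the consequences for degree sequence optimization and line sum optimization stated in the introduction.

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [17]. The question is whether the vertices can be given signs $\pm1$ so that no hyperedge is monochromatic. We may assume that there is at least one hyperedge.

**Proposition 3.2.** *From a 3-uniform hypergraph $\mathcal H$, one can compute in polynomial time positive integers $n_0\le q\le\mathrm{poly}(|\mathcal H|)$ with the following property. For every integer $t\ge q$, one can construct in time $\mathrm{poly}(|\mathcal H|,t)$ degree sets of size one or two for $n=tn_0$ agents such that:*

1. *If $\mathcal H$ is 2-colorable, some graph has no dissenters.*
2. *Otherwise, $\mathrm{dev}(X)>n^2/q$ for every $X\in[0,1]^{n\times n}$.*

*Proof of Theorem 3.1 from Proposition 3.2.* Suppose that at most $s$ agents of a graph are at distance more than $s$ from their sets. Then its adjacency matrix has deviation at most $4sn$. So in case 2, every graph has more than $n/(4q)$ agents at distance more than $n/(4q)$. The choice $t=(4q)^{\lceil1/\varepsilon\rceil}$ gives $n^\varepsilon\ge4q$ and proves NP-hardness.

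For the last claim, reduce a 3-SAT formula on $\nu$ variables to $\mathcal H$. For large $\nu$, we have $4q\le\nu^c$ with an absolute constant $c$. Take $t=2^{\lceil\sqrt\nu\rceil}$. Then $n=2^{O(\sqrt\nu)}$ and $4q\le(\log_2 n)^{2c}$. A polynomial-time algorithm for $C=2c$ would solve 3-SAT in time $2^{O(\sqrt\nu)}$. ∎

We prove Proposition 3.2 in three steps. Section 3.1 encodes the coloring problem as a signing problem on a wall of bricks. Section 3.2 replaces the signs by real variables subject to quadratic inequalities. Section 3.3 realizes these inequalities as slacks of a degree sequence.

### 3.1 Signing a Wall

A *wall* consists of rows $1,\dots,R$. Each row partitions the same interval $[0,\Lambda]$ into *bricks* of positive integer length. The endpoints of its bricks are its *joints*. Some positive joints of row 1, including $\Lambda$, are designated as *anchors*.

A *signing* gives each brick a sign $\pm1$. Let $H_\rho(x)$ be the integral of the sign of row $\rho$ over $[0,x]$. The signing is *balanced* if

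- $H_1(x)=0$ at every anchor $x$, and
- $H_\rho(x)=H_{\rho-1}(x)$ at every common joint $x$ of rows $\rho-1$ and $\rho$.

**Lemma 3.3.** *From $\mathcal H$, one can construct in polynomial time a wall that has a balanced signing if and only if $\mathcal H$ is 2-colorable. Its length $\Lambda$ is polynomially bounded, it has at least eight bricks, and all brick lengths are multiples of $6$. The number of rows is even, and each even row is identical to the preceding row.*

*Proof.* Add a new private vertex to each hyperedge. A signing of the three original vertices is non-monochromatic exactly when the fourth sign can be chosen to make the sum zero.

Fix a linear order on all vertices. For the $j$-th hyperedge, row 1 has a group of four consecutive bricks of length $j$, labeled by its four vertices in increasing order. The anchors are the right ends of the groups. The anchor conditions say that the signs in each group sum to zero.

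Now sort the bricks by label. As long as two adjacent labels are strictly out of order, swap the two bricks and record the result as a new row. Two bricks from the same group are never swapped, so swapped bricks have different lengths $w\ne w'$.

The rows before and after a swap share all joints except the ones between the swapped bricks. The balance conditions therefore say that every other brick keeps its sign, and that the swapped pair keeps its signed length. Since the four numbers $\pm w\pm w'$ are distinct, this holds exactly when every brick keeps its sign.

After sorting, append a row in which all bricks with the same label are merged into one. A merged brick has the same signed length as its parts exactly when all the parts have its sign. Thus balanced signings correspond to signings of the vertices in which each enlarged hyperedge sums to zero.

Finally, repeat every row twice and multiply all lengths by $6$. Neither operation affects the existence of a balanced signing. ∎

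### 3.2 A Continuous System That Forces Signs

Lay the rows end to end on the real line, with row $\rho$ occupying $[\rho\Lambda,(\rho+1)\Lambda]$. The endpoints of the bricks become *knots*
$$\Lambda=\theta_0<\theta_1<\dots<\theta_m=T.$$
For $\sigma\in[-2,2]^{m+1}$, indexed by $0,\dots,m$, put
$$\psi_\sigma(x)=\sum_{j:\,\theta_j<x}\sigma_j(x-\theta_j),\qquad y_\sigma(x)=\sum_{j:\,\theta_j<x}\sigma_j.$$
The function $\psi_\sigma$ is continuous, vanishes on $[0,\Lambda]$, and is affine with slope $y_\sigma$ on each brick and beyond $T$. Let $M=2(m+1)$. Then $M\ge18$ and $|y_\sigma|\le M$. Our aim is to force the slopes on the bricks to be close to a balanced signing.

A *test* is a pair $(\kappa,\lambda)$ of positive integers. We use the following tests.

- **Joint tests.** For every anchor $x$, take $(\Lambda+x,\,x)$. For every $\rho\ge2$ and every positive common joint $x$ of rows $\rho-1$ and $\rho$, take $(\rho\Lambda+x,\,(\rho-1)\Lambda+x)$.
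- **Brick tests.** Every brick $[\xi,\xi+6w]$ in an even row has a *twin* $[\xi-\Lambda,\xi-\Lambda+6w]$ in the preceding row. For this brick, take the *square test* $(\xi+3w,\,\xi-\Lambda+3w)$ and the two *range tests* $(\xi+2w,\,\xi-\Lambda+w)$ and $(\xi+4w,\,\xi-\Lambda+5w)$.
- **End tests.** Take $(T+2,\,T+1)$ and $(T+3,\,T+4)$.

In a joint test, $\kappa=\lambda+\Lambda$ is a knot. In the three tests of a brick, both $\kappa$ and $\lambda+\Lambda$ lie strictly inside that brick, and they increase together. We can therefore number the tests $(\kappa_p,\lambda_p)$, $p=1,\dots,P$, so that **both coordinates strictly increase**. Only joint tests have a coordinate equal to a knot.

Let $W=\max\{M,P,T+4,W_0\}$, where $W_0$ is a sufficiently large absolute integer constant. All constants in $O(\cdot)$ in Sections 3.2 and 3.3 are absolute. Set
$$K=W^5,\qquad \eta=W^{-13},\qquad Q=W^{14}.$$
Each test has a bound $C_p$ and a weight $\mu_p$:

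| Test | joint | square | range | end |
|---|---|---|---|---|
| $C_p$ | $M^2$ | $-1+1/K$ | $Qw$ | $0$ |
| $\mu_p$ | $1$ | $K$ | $0$ | $0$ |

Define a linear form $\Phi$ and its coefficients $\pi_j$ by
$$\Phi(\sigma)=\sum_p\mu_p\big(\psi_\sigma(\kappa_p)-\psi_\sigma(\lambda_p)\big)=\sum_j\pi_j\sigma_j.$$
Then $|\pi_j|\le KW^2$. The *value* of test $p$ on two vectors $\sigma,\sigma'\in[-2,2]^{m+1}$ is
$$V_p(\sigma,\sigma')=Q\big(\psi_\sigma(\kappa_p)-\psi_{\sigma'}(\lambda_p)\big)-y_\sigma(\kappa_p)\,y_{\sigma'}(\lambda_p)-\eta\sum_{j:\,\theta_j<\lambda_p}\pi_j\sigma'_j.\tag{2}$$
The second term has absolute value at most $W^2$. The third has absolute value at most $\eta KW^3=1/K$. The two vectors will later describe the columns and the rows of a matrix.

The three terms play different roles. The first imposes the linear conditions of the wall. The second makes a square test easier to pass when the slopes are large, while the range tests cap the slopes near $1$ in absolute value. A square test could also be passed by making its first term slightly negative. The third term lets the end tests detect this.

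**Lemma 3.4.**

*(a) If the wall has a balanced signing, then there is an integer vector $\sigma\in[-2,2]^{m+1}$ with $\sum_j\sigma_j=0$ such that $V_p(\sigma,\sigma)\le C_p$ for all tests, and $V_p(\sigma,\sigma)\le2$ for joint tests.*

*(b) Suppose that real vectors $\sigma^0,\sigma^1\in[-2,2]^{m+1}$ satisfy*
$$V_p(\sigma^s,\sigma^{1-s})\le C_p+Q^{-2}\qquad\text{for all }p\text{ and }s\in\{0,1\}.\tag{3}$$
*Then the wall has a balanced signing.*

*Proof.* (a) Let $e_j$ be the sign of the brick $[\theta_{j-1},\theta_j]$, and let $e_0=e_{m+1}=0$. Set $\sigma_j=e_{j+1}-e_j$. Then $\psi_\sigma$ has slope $e_j$ on the $j$-th brick and slope $0$ beyond $T$.

Balance gives $H_\rho(\Lambda)=0$ for every row, so $\psi_\sigma(\rho\Lambda+x)=H_\rho(x)$ for $x\in[0,\Lambda]$. Twins have equal signs, and $\psi_\sigma$ takes equal values at their left ends. Hence $\psi_\sigma(\kappa_p)-\psi_\sigma(\lambda_p)$ equals $0$ for joint, square and end tests, and equals $\pm w$ for range tests. In particular, $\Phi(\sigma)=0$.

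By (2), a joint test has value at most $1+1/K$, a square test at most $-1+1/K$, and a range test at most $Qw-1+1/K$. An end test has value $-\eta\Phi(\sigma)=0$.

(b) Write $\psi^s=\psi_{\sigma^s}$, and put
$$L_p^s=\psi^s(\kappa_p)-\psi^{1-s}(\lambda_p),\qquad \Phi^*=\Phi(\sigma^0)+\Phi(\sigma^1)=\sum_{p,s}\mu_pL_p^s.$$

*Step 1: $\Phi^*$ is almost non-negative.* Let $z^s=\sum_j\sigma_j^s$ and $z=z^0+z^1$. Add the two inequalities (3) for an end test. The two end tests have $\kappa-\lambda=1$ and $\kappa-\lambda=-1$, so one of them gives
$$Q|z|-2z^0z^1-\eta\Phi^*\le2Q^{-2}.$$
We have $2z^0z^1\le z^2/2\le M|z|\le Q|z|$. Therefore $\eta\Phi^*\ge-2Q^{-2}$, and
$$\sum_{p,s}\mu_p\,QL_p^s\ \ge\ -\frac{2}{\eta Q}\ \ge\ -1.\tag{4}$$

*Step 2: the linear conditions almost hold.* For joint and square tests, (3) gives
$$QL_p^s\le O(W^2).\tag{5}$$
So each of the at most $2W$ summands in (4) is at most $O(KW^2)$. By (4), each is then at least $-O(KW^3)$. Hence, for joint and square tests,
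$$|L_p^s|=O(KW^3/Q)\le1/K.\tag{6}$$

*Step 3: the slopes are almost in $[-1,1]$.* Fix $s$ and a brick of length $6w$ in an even row, and let $p$ be its square test. Let $y$ be the slope of $\psi^s$ on the brick, and let $y'$ be the slope of $\psi^{1-s}$ on its twin.

At the joint test for the right end of the brick, the quantity $L^s$ equals $L_p^s+3w(y-y')$. By (6), $|y-y'|\le1/K$.

At the two range tests, $L^s$ equals $L_p^s\pm w(2y'-y)$. By (3), both values are at most $w+O(W^2/Q)$. Thus $|2y'-y|\le1+O(1/K)$, and so
$$|y|,\ |y'|\le1+O(1/K).$$
In particular, $\Delta_p^s:=1-yy'$ is at least $-O(1/K)$.

*Step 4: the slopes are almost signs.* For a square test, (3) gives $QL_p^s\le-\Delta_p^s+O(1/K)$. Substitute this into (4), and use (5) for the joint tests. We obtain
$$K\sum_{p\text{ square}}\ \sum_{s}\Delta_p^s\le O(W^3).$$
Every summand is at least $-O(1/K)$, so every $\Delta_p^s$ is at most $O(W^3/K)=O(W^{-2})$. Together with Step 3, this shows that $y$ and $y'$ lie within $O(W^{-2})$ of $\{-1,1\}$. Every brick belongs to a twin pair, and $s$ was arbitrary. Hence this conclusion holds for the slopes of both $\psi^0$ and $\psi^1$ on every brick.

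*Step 5: rounding.* Let $\hat\psi^s$ be the continuous function on $[0,T]$ that vanishes on $[0,\Lambda]$ and whose slope on each brick is the slope of $\psi^s$ rounded to $\pm1$. Then $|\hat\psi^s-\psi^s|=O(TW^{-2})<1/4$. The functions $\hat\psi^s$ take integer values at integers. So (6) implies
$$\hat\psi^s(\kappa_p)=\hat\psi^{1-s}(\lambda_p)\qquad\text{for every joint test }p\text{ and both }s.\tag{7}$$
The joint tests with $x=\Lambda$ show, by induction on $\rho$, that $\hat\psi^s(\rho\Lambda)=0$ for all $\rho$ and both $s$.

Sign row $\rho$ by the slopes of $\hat\psi^{\rho\bmod2}$. Then $H_\rho(x)=\hat\psi^{\rho\bmod2}(\rho\Lambda+x)$, and (7) says that this signing is balanced. ∎

### 3.3 Realizing the Tests by Degree Sets

We now build agents for which test $p$ becomes the slack of one pair $(A_p,B_p)$. The product $|A_p||B_p|$ will supply the quadratic term in (2).

**Parameters.** For each knot, let $b_j=Q\theta_j$ and $a_j=Q\theta_j-\eta\pi_j$. Note that $|a_j-Q\theta_j|\le1$. For each test, let
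$$u_p=2\,|\{j:\theta_j<\lambda_p\}|,\qquad v_p=2\,|\{j:\theta_j<\kappa_p\}|,$$
$$k_p=Q\kappa_p-u_p,\qquad l_p=Q\lambda_p-v_p,$$
$$F_p=C_p+2\sum_{\theta_j<\lambda_p}(l_p-a_j)+2\sum_{\theta_j<\kappa_p}(k_p-b_j)+u_pv_p.$$
Set $\kappa_0=\lambda_0=k_0=l_0=F_0=0$. The increments of $k_p$ and $l_p$ are at least $Q-M$, and $|F_p|=O(QW^2)$. Define
$$\alpha_p=\frac{l_{p-1}+l_p}{2},\qquad \beta_p=\frac{k_{p-1}+k_p}{2}+\frac{F_p-F_{p-1}}{l_p-l_{p-1}}.$$
The last fraction has absolute value $O(W^2)$. Therefore
$$Q\lambda_{p-1}+\tfrac Q4<\alpha_p<Q\lambda_p-\tfrac Q4,\qquad Q\kappa_{p-1}+\tfrac Q4<\beta_p<Q\kappa_p-\tfrac Q4.\tag{8}$$
Telescoping gives
$$\sum_{i=1}^p\big((k_i-k_{i-1})\alpha_i+(l_i-l_{i-1})\beta_i\big)=k_pl_p+F_p.\tag{9}$$

**Agents.** Each agent has one or two *options*. A *high* option specifies a nominal co-degree, and a *low* option specifies a nominal degree.

- For $p=1,\dots,P$, *hub block* $p$ has $t(k_p-k_{p-1})$ agents. Their only option is high, with nominal co-degree $t\alpha_p$.
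- For $p=1,\dots,P$, *fringe block* $p$ has $t(l_p-l_{p-1})$ agents. Their only option is low, with nominal degree $t\beta_p$.
- For $j=0,\dots,m$, *flexible group* $j$ has $4t$ agents. Each has a high option with nominal co-degree $ta_j$ and a low option with nominal degree $tb_j$.

Since $u_P=v_P=M$, the number of agents is $n=tn_0$, where $n_0=k_P+l_P+2M=Q(\kappa_P+\lambda_P)$. Put $q=10n_0^2Q^2$.

The set $D_i$ has one element for each option of agent $i$. For a low option, round the nominal degree up to an even integer. For a high option, subtract the nominal co-degree from $n-1$ and round down to an even integer. Rounding thus increases the specified degree or co-degree by an amount in $[0,2)$.

Let $n_{\mathrm H}=tQ\kappa_P$. By (8) and $\theta_j\le T$, all elements of $D_i$ lie in $\{0,\dots,n-1\}$, and
$$\text{low degrees are less than }n_{\mathrm H}-1,\qquad\text{high degrees are greater than }n_{\mathrm H}.\tag{10}$$

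**The slack of a test.** Suppose that $A_p$ consists of hub blocks $1,\dots,p$ and of $t(2-\sigma'_j)$ agents from each flexible group with $\theta_j<\lambda_p$, all taken with their high options. Suppose that $B_p$ consists of fringe blocks $1,\dots,p$ and of $t(2+\sigma_j)$ agents from each flexible group with $\theta_j<\kappa_p$, all taken with their low options.

Write $\mathrm{sl}^*$ for the slack computed from nominal values. Abbreviate $y=y_\sigma(\kappa_p)$ and $y'=y_{\sigma'}(\lambda_p)$. Then $|A_p|=t(k_p+u_p-y')$ and $|B_p|=t(l_p+v_p+y)$. By (9),
$$\frac{\mathrm{sl}^*(A_p,B_p)}{t^2}=F_p-\sum_{\theta_j<\lambda_p}(2-\sigma_j')(l_p-a_j)-\sum_{\theta_j<\kappa_p}(2+\sigma_j)(k_p-b_j)-(u_p-y')(v_p+y).$$
By the definition of $F_p$, the terms not involving $\sigma$ or $\sigma'$ sum to $C_p$. In the other terms, substitute
$$l_p-a_j=Q(\lambda_p-\theta_j)-v_p+\eta\pi_j,\qquad k_p-b_j=Q(\kappa_p-\theta_j)-u_p.$$
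The multiples of $u_py$ and $v_py'$ cancel, and what remains is
$$\mathrm{sl}^*(A_p,B_p)=t^2\big(C_p-V_p(\sigma,\sigma')\big).\tag{11}$$

*Proof of Proposition 3.2.* The construction has the required size and running time.

**First, assume that $\mathcal H$ is 2-colorable.** Take $\sigma$ from Lemmas 3.3 and 3.4(a). In flexible group $j$, give $t(2+\sigma_j)$ agents the low option and the others the high option. Since $\sum_j\sigma_j=0$, exactly $n_{\mathrm H}$ agents are high. All chosen degrees are even, so by Theorem 2.1 it suffices to prove admissibility.

Suppose that $(A,B)$ is a minimal disjoint pair with negative slack. We use (1) and (10). If $A$ contains a low agent, then $|B|>n-n_{\mathrm H}$, so $B$ contains a high agent. If $B$ contains a high agent, then $|A|>n_{\mathrm H}$, so $A$ contains a low agent. Either event thus implies both inequalities, contradicting $|A|+|B|\le n$.

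Hence $A$ contains only high agents and $B$ only low agents. For such pairs, $\mathrm{sl}\ge\mathrm{sl}^*$. It remains to show that $\mathrm{sl}^*\ge0$ on all such pairs.

Among them, take an inclusion-minimal minimizer $(A,B)$ of $\mathrm{sl}^*$. Considering the addition or deletion of a single agent shows the following:

- $A$ is the set of high agents with nominal co-degree less than $|B|$.
- $B$ is the set of low agents with nominal degree less than $|A|$.

The $\alpha_p$ are increasing, so the hubs in $A$ are exactly those of blocks $1,\dots,p$, for some $0\le p\le P$. There are $2Mt$ flexible agents in total, so $\big||A|/t-Q\kappa_p\big|\le2M$. By (8), the fringe agents in $B$ are then exactly those of blocks $1,\dots,p$. This gives $\big||B|/t-Q\lambda_p\big|\le2M$.

Consequently, $A$ contains all high flexible agents with $\theta_j<\lambda_p$ and none with $\theta_j>\lambda_p$. Likewise, $B$ contains all low flexible agents with $\theta_j<\kappa_p$ and none with $\theta_j>\kappa_p$. There are three cases.

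- If $p=0$, both sets are empty and the slack is $0$.
- If $p$ is a test other than a joint test, neither coordinate is a knot. Then $(A,B)=(A_p,B_p)$ with $\sigma'=\sigma$, and the slack is non-negative by (11) and Lemma 3.4(a).
- If $p$ is a joint test, $A\setminus A_p$ has at most $4t$ agents, each with nominal co-degree at least $|B|-t(2M+1)$. Also, $B\setminus B_p$ has at most $4t$ agents, each with nominal degree at least $|A_p|-2Mt$. Since
$$|A||B|-|A_p||B_p|=|A\setminus A_p|\,|B|+|A_p|\,|B\setminus B_p|,$$
we obtain from (11), Lemma 3.4(a) and $M\ge18$ that
$$\mathrm{sl}^*(A,B)\ge\mathrm{sl}^*(A_p,B_p)-t^2(16M+4)\ge t^2(M^2-16M-6)\ge0.$$

The chosen degrees are therefore realized by a graph, and this graph has no dissenters.

**Conversely, assume that $\mathrm{dev}(X)\le n^2/q$** for some $X\in[0,1]^{n\times n}$. For every set $A$ of rows and every set $B$ of columns,
$$\sum_{i\in A}\big(n-\mathrm{row}_i(X)\big)+\sum_{j\in B}\mathrm{col}_j(X)\ \ge\sum_{i\in A,\,j\in B}\big((1-X_{ij})+X_{ij}\big)=|A||B|.\tag{12}$$
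Give each row and each column the option whose element of $D_i$ is nearest to its sum. Define $\sigma^0,\sigma^1\in[-2,2]^{m+1}$ so that flexible group $j$ has $t(2+\sigma_j^0)$ low columns and $t(2+\sigma_j^1)$ low rows.

Form $A_p$ from the high rows and $B_p$ from the low columns. Replacing the terms on the left of (12) by their nominal values changes the total by at most $\mathrm{dev}(X)+5n$. So (11) gives
$$V_p(\sigma^0,\sigma^1)\le C_p+\frac{\mathrm{dev}(X)+5n}{t^2}\le C_p+\frac{n_0^2}{q}+\frac{5n_0}{t}\le C_p+Q^{-2}.$$
The transpose of $X$ gives the same bound on $V_p(\sigma^1,\sigma^0)$. By Lemmas 3.4(b) and 3.3, $\mathcal H$ is 2-colorable. ∎

### 3.4 Compulsion, Mixed Equilibria and Correlated Equilibria

So far, the principal has aimed at the profile in which everybody invests. The gap also limits a principal who would accept any voluntary investment at all.

**Theorem 3.5.** *Fix $\varepsilon>0$. Consider games with $N$ agents, investment costs $1$, marginal benefits in $[0,2]$, and degree sets of size at most two. It is NP-hard to distinguish the following cases.*

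- *Yes: On some network, it is a PSNE for everybody to invest.*
- *No: On every network, both of the following hold.*
  1. *If at most $N^{1-\varepsilon}$ agents are compelled to invest and all others play pure best responses, then none of the others invests.*
  2. *Take any distribution over profiles under which no agent gains more than $\zeta\ge0$ in expectation by switching to never investing. Then the expected number of investors is at most $\zeta N^{1+\varepsilon}$.*

With $\zeta=0$, the No case says that nobody invests in any mixed, correlated or coarse correlated equilibrium.

*Proof.* Start from the $n$ *old* agents of Proposition 3.2 and add $2n$ *new* agents, so that $N=3n$. Give an old agent the set $D_i'=D_i+2n$, and give a new agent the set $D_i'=\{N-1\}$. Choose a polynomially bounded $t\ge q$ with $N^\varepsilon\ge84q$. Put $\delta=1/(42q)$ and $s=\delta N=n/(14q)$. Let the marginal benefit of agent $i$ be $1+\delta/2$ on $D_i'$ and $0$ elsewhere.

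If $\mathcal H$ is 2-colorable, take a graph without dissenters on the old agents and join every new agent to everybody. This gives the Yes case.

Otherwise, fix a network and a set $I$ of investors. Call an investor *content* if her number of investing neighbors is within $s$ of $D_i'$. We claim:

> If some investor is content, then more than $s$ investors are not content.

Suppose that some investor is content and at most $s$ are not. If no new investor were content, at most $s$ new agents would invest. Every old agent would then have fewer than $n+s<2n-s$ investing neighbors, and nobody would be content. So some new investor is content, and hence $|I|\ge N-s$. All but at most $2s$ agents are therefore content investors.

Delete all edges at non-investors. A content new agent has at most $s$ non-neighbors. So at most $2n\cdot s+2s\cdot n=4sn$ pairs of an old and a new agent are non-adjacent.

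Now consider the graph induced on the old agents. The distance of a content agent's degree from $D_i$ is at most $s$ plus her number of new non-neighbors. Each of the at most $2s$ other old agents has distance at most $n$. The total distance is at most $sn+4sn+2sn=7sn$. The adjacency matrix thus has deviation at most $14sn=n^2/q$, contradicting Proposition 3.2. This proves the claim.

Statement 1 follows because $s\ge N^{1-\varepsilon}$ and every voluntary investor is content.

For statement 2, an investor gains at most $\delta/2$ from investing, and she loses $1$ if she is not content. By the claim, every profile satisfies
$$\sum_i\big(U_i(\boldsymbol x)-U_i(0,\boldsymbol x_{-i})\big)\le\max\{-|I|,\ \tfrac\delta2|I|-\delta N\}\le-\tfrac\delta2|I|.$$
The left side has expectation at least $-\zeta N$. Hence $\mathbb E|I|\le2\zeta N/\delta\le\zeta N^{1+\varepsilon}$. ∎

## 4 Tractable Cases

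Both of our algorithms move degrees toward a common value. Leveling arguments of this kind are standard for degree sequences; see, for example, [2]. We prove the version that we need. The *pivot* of a sequence is the largest integer $h\ge0$ such that at least $h$ entries are at least $h$.

**Lemma 4.1.** *Let $d$ be admissible with pivot $h$. If each entry $d_i'$ of an integer sequence lies between $d_i$ and $h$, inclusive, then $d'$ is admissible.*

*Proof.* At least $h$ entries of $d$ are at least $h$, and at most $h$ entries exceed $h$. Both properties survive moving one entry one step toward $h$. It therefore suffices to show that, given these properties, such a step preserves admissibility.

Suppose that a step at agent $v$ produces an inadmissible sequence $d'$. Let $(A,B)$ be a minimal disjoint pair with negative slack. By (1),
$$d_i'\ge n-|B|\ge|A|\quad(i\in A),\qquad d_j'<|A|\quad(j\in B).$$
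If the step lowered $d_v>h$, then $v\in B$, because the slack decreased. So $|A|>d_v'\ge h$, and $A$ consists of more than $h$ entries exceeding $h$. This is a contradiction.

If the step raised $d_v<h$, then $v\in A$. So $|A|\le n-|B|\le d_v'\le h$. The set $B\cup\{v\}$ then gives at least $n-h+1$ entries of $d$ below $h$, which is again a contradiction. ∎

### 4.1 An Additive Approximation Scheme

**Theorem 4.2.** *Given rational penalties $f_i:\{0,\dots,n-1\}\to[0,1]$ and $0<\varepsilon\le1/2$, one can find in time $(1/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size a graph whose total penalty $\sum_if_i(d_G(i))$ is within $\varepsilon n$ of the minimum over all graphs on $V$. In particular, additive error $O(n\log\log n/\log n)$ is achievable in polynomial time.*

The number of dissenters is the case in which $f_i$ is the indicator function of the complement of $D_i$.

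*Proof.* We obtain error $10\varepsilon n$, which suffices after rescaling $\varepsilon$. If $\varepsilon n<1$, enumerate all degree sequences. Otherwise, let $b=\lceil\varepsilon n\rceil\le2\varepsilon n$. Let $d$ be an optimal degree sequence, with penalty $\mathrm{OPT}$ and pivot $h$.

The *level* of a value $z$ for agent $i$ is $\lfloor f_i(z)/\varepsilon\rfloor$. For each level, her *candidates* are the smallest value at least $h$ and the largest value at most $h$ that have this level, when they exist. Replace each $d_i$ by the candidate $e_i$ of the same level on the same side of $h$. Then $e_i$ lies between $d_i$ and $h$, and $e$ has penalty at most $\mathrm{OPT}+\varepsilon n$. Let $e^{(r)}$ be the $r$-th largest entry of $e$.

List all pairs of an agent and one of her candidates above $h$, in non-increasing order of value. Mark every $b$-th pair. There are $O(n/\varepsilon)$ pairs, and hence $O(1/\varepsilon^2)$ marked values. These values depend only on $h$ and the input.

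For $j=1,\dots,\lceil n/b\rceil$, let $\omega_j=\max\{h,e^{(\min\{jb,n\})}\}$. Let $\tau_j^+$ be the largest marked value that is at most $\omega_j$, or $h$ if there is none. Fewer than $jb$ entries of $e$ exceed $\omega_j$. The pairs with values in $(\tau_j^+,\omega_j]$ form an unmarked stretch of the list, so there are fewer than $b$ of them. Define $\tau_j^-\le h$ symmetrically, using the smallest entries of $e$ and the candidates below $h$. For all $j$, we then have
$$|\{i:e_i>\tau_j^+\}|\le(j+1)b,\qquad|\{i:e_i<\tau_j^-\}|\le(j+1)b.\tag{13}$$

The algorithm enumerates $h$ and all thresholds $\tau_j^\pm$. There are $n(1/\varepsilon)^{O(1/\varepsilon)}$ choices. For each choice, it finds a sequence of minimum penalty subject to (13). This is a minimum-cost flow problem, since agents are assigned to values and the capacitated sets of values form a laminar family.

The algorithm then resets to $h$ the $2b$ largest entries above $h$ and the $2b$ smallest entries below $h$. If a side has fewer entries, it resets all of them. Call the result $e'$.

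For the correct choice, $e'$ has penalty at most $\mathrm{OPT}+\varepsilon n+4b$, and at most $(j-1)b$ of its entries exceed $\tau_j^+$. For $(j-1)b<r\le\min\{jb,n\}$, its $r$-th largest entry is therefore at most $\tau_j^+\le\max\{h,e^{(r)}\}$. Symmetrically, its $r$-th largest entry is at least $\min\{h,e^{(r)}\}$ for every $r$. So after a permutation, each entry of $e'$ lies between the corresponding entry of $d$ and $h$. By Lemma 4.1, $e'$ is admissible.

If the sum of $e'$ is odd, some entry differs from the corresponding entry of $d$. Moving it one step toward that entry makes the sum even, and Lemma 4.1 still applies. The algorithm therefore tests $e'$ and all sequences obtained by changing one entry by $\pm1$. It outputs a realization of the best degree sequence found. The penalty is at most
$$\mathrm{OPT}+\varepsilon n+4b+1\le\mathrm{OPT}+10\varepsilon n.$$
The last claim follows by taking $\varepsilon=\Theta(\log\log n/\log n)$. ∎

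### 4.2 Exact Design for Sigmoid Utilities and Bounded Gaps

A set has *gaps of length at most $\Gamma$* if its consecutive elements differ by at most $\Gamma+1$. Sigmoid utilities have $\Gamma=0$. When the permitted edges are restricted, $\Gamma=2$ is already NP-hard [4]. So are the goals $I\supseteq S$ and $|I|\ge r$ with $\Gamma=0$ [12]. Free links remove both obstacles.

**Theorem 4.3.** *If all modifications are free and every $D_i$ has gaps of length at most $\Gamma$, then NDDS can be solved in time $n^{O(\Gamma^2+1)}$ for each of the four goals.*

*Proof.* Check $I=\emptyset$ directly, and enumerate the positive sizes $s=|I|$ allowed by the goal. A non-investor can be given any number of investing neighbors from $0$ to $s$ without affecting anyone else's best response. She can therefore be kept out of $I$ unless $\{0,\dots,s\}\subseteq D_i$.

Call an agent *mandatory* if this inclusion holds or if the goal requires her to invest. Then intersect all degree sets with $\{0,\dots,s-1\}$. We must choose $s$ agents, including the mandatory ones, and a degree sequence from their sets.

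Let $d$ be a solution with pivot $h$. The *candidates* of agent $i$ are the largest element of $D_i$ that is at most $h$ and the smallest that is at least $h$, when they exist. Move each $d_i$ to the candidate on its side of $h$. If the sum becomes odd, undo the move for one agent whose parity changed. By Lemma 4.1 and Theorem 2.1, the result is still a solution. Enumerate $h$, the possible exceptional agent, and her degree.

Divide the remaining agents who have a candidate into classes. Agents with two distinct candidates are classified by their pair of candidates. Both candidates lie within $\Gamma$ of $h$, so there are at most $\Gamma^2$ such classes. Agents with one candidate are classified by its parity and by whether it is at least $h$. Split each class further into mandatory and optional agents.

Enumerate how many agents of each class invest, taking all agents of the mandatory classes. For two-candidate classes, also enumerate how many use each candidate. There are $n^{O(\Gamma^2+1)}$ choices in total.

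Agents in a two-candidate class are interchangeable. In a one-candidate class, select the agents whose candidates are closest to $h$. For the correct choice, the resulting sequence has even sum and, after a permutation, lies entrywise between $d$ and $h$. It is thus a degree sequence, and testing all choices finds a solution whenever one exists. ∎

## 5 Conclusion

Free choice of the network makes all four design goals tractable for sigmoid utilities. For general utilities, it does not even permit a good approximation. Unless P = NP, no polynomial-time algorithm can guarantee at most $n^{1-\varepsilon}$ dissenters, even when a network without dissenters exists and each agent accepts at most two degrees. Under ETH, the best additive error achievable in polynomial time is $n/(\log n)^{\Theta(1)}$.

Several questions remain open. First, our reduction uses large polynomials, and we do not know the correct exponent of $\log n$. Second, our algorithms rely on links being free, and they do not address the trade-off between dissenters and modification costs. Third, in Theorem 3.5 an agent's gain from a worthwhile investment is much smaller than her loss from a wasted one. It would be interesting to know whether the statement about mixed and correlated equilibria survives when the two are comparable.
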